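# Minimax Rates for Heavy-Tailed Mean Estimation When the Loss Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

For heavy-tailed data with finite covariance, the mean can be estimated with sub-Gaussian deviations in any direction or norm that is specified in advance. An estimate is often used, however, in a direction or norm that the estimator never sees. This paper determines the cost of that ignorance up to absolute constants. Suppose the covariance has operator norm at most 1 and trace at most $T$, and let $t=\log(1/\delta)$. For $n\gtrsim T$ and $\log T\le t\le T$, the minimax error in a fixed but unknown direction, with probability $1-\delta$, is of order
$$\frac1{\sqrt n}\left(\frac{Tt}{\log(e+T/t)}\right)^{1/4}.$$
In particular, no estimator has a sub-Gaussian error vector with a dimension-free constant, even when the covariance is known. More generally, for all $n$ and $T$, we characterize the error bounds that one estimator can meet across confidence levels. We give a second characterization for estimators that must serve every norm. In both cases the optimal bounds are attained by semidefinite programming.

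## 1. Introduction

Robust mean estimators give high-confidence guarantees from few moments. The sample mean has deviations that grow polynomially in the inverse failure probability $1/\delta$, and robust estimators make this growth logarithmic (Catoni, 2012; Devroye et al., 2016).

In learning, the estimated vector is usually passed on to another task. In stochastic convex optimization, gradient error enters through its inner product with the direction to the unknown minimizer. A linear predictor is evaluated at test points that arrive after training. Under covariate shift, its error is measured in a norm set by the test distribution. In each case the loss is fixed independently of the sample but is hidden from the estimator.

Existing theory gives the loss to the estimator. Suppose the covariance satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le T$, and write $t=\log(1/\delta)$. For each norm $\|\cdot\|$ dominated by the Euclidean norm, there is an estimator such that, with probability $1-\delta$,
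$$\|\hat\theta-\mu\|\lesssim \mathbb E\|\bar X-\mu\|+\sqrt{t/n},\tag{1}$$
where $\bar X$ is the sample mean (Lugosi and Mendelson, 2019b; Depersin and Lecué, 2022b). The Euclidean case gives $(\sqrt T+\sqrt t)/\sqrt n$ (Lugosi and Mendelson, 2019a), which is attainable in polynomial time (Hopkins, 2020). Bartl and Mendelson (2025) and Aden-Ali et al. (2026) obtain further results for prescribed function classes and for $\ell_p$ norms.

These results leave a wide gap when the loss is hidden. For Gaussian data, the sample mean has error $O(\sqrt{t/n})$ in each fixed direction. For heavy-tailed data, three bounds on $\sqrt n$ times this error are available:

- Chebyshev's inequality gives $e^{t/2}$ for the sample mean.
- Euclidean estimators give $\sqrt T+\sqrt t$.
- Truncating norms around a good center, in the manner of Catoni and Giulini (2018), gives $T^{1/4}\sqrt t$ by Bernstein's inequality. The same term appears in the analysis of clipping by Das et al. (2024).

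The classical lower bound is only $\sqrt t$.

The closest work is that of Lugosi and Mendelson (2024), who seek one estimator with near-optimal accuracy in every direction. Under a moment equivalence assumption, they control all directions on a single event. This requires an additional global term, of order $\sqrt{T/n}$ for isotropic data, even in the Gaussian case. That obstruction does not apply to one fixed direction. Devroye et al. (2016, Section 8) identify the nonlinearity of sub-Gaussian estimators as an obstacle to chaining, and a vector estimator is exactly a rule whose estimate of $\mathbb E\langle v,X\rangle$ is linear in $v$. To our knowledge, the following questions have not been answered:

> *Can one estimate of a heavy-tailed mean have sub-Gaussian error in each fixed direction, or satisfy (1) in every norm? If not, what is the best possible guarantee?*

### 1.1 Contributions

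We answer the first question negatively and settle the second up to constants.

1) We characterize the attainable error in a fixed direction as a function of the confidence level. An explicit one-parameter family of profiles is attainable, and every estimator lies above one of them (Theorems 1 and 2).

2) We deduce the minimax rate for each confidence level and the optimal sub-Gaussian constant of the error vector (Corollaries 1 and 2). Both cover the regime $n\ll T$.

3) We determine what replaces $\sqrt t$ in (1) when the norm is unknown. For $n\ge T$ it is $\sqrt t+(Tt)^{1/4}$ (Theorem 3).

4) One family of estimators attains all these bounds. Each member solves $O(\log n)$ semidefinite programs, does not take $\delta$ as input, and also attains the optimal Euclidean rate.

## 2. Set up

Fix $1\le T\le d$. Let $\mathcal P$ be the set of distributions on $\mathbb R^d$ whose covariance satisfies $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\le T$. Other known bounds on $\|\Sigma\|_{\rm op}$ are handled by rescaling. We observe i.i.d. $X_1,\dots,X_n$ from some $P\in\mathcal P$ with mean $\mu$.

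We write $|\cdot|$ for the Euclidean norm, $x^{\otimes2}=xx^\top$, and $\bar X_S$ for the average over $S\subseteq[n]$. A seminorm is *normalized* if $\|x\|\le|x|$ for all $x$. The symbols $c,C,\lesssim,\asymp$ involve only absolute constants unless stated otherwise.

The *directional profile* of an estimator $\hat\theta$, which may be randomized, is
$$q(t)=\inf\Big\{r\ge0:\ \sup_{P\in\mathcal P}\ \sup_{|v|=1}\ \Pr\big(\sqrt n\,|\langle v,\hat\theta-\mu\rangle|>r\big)\le e^{-t}\Big\}.$$
The supremum over $v$ is outside the probability. The direction may depend on $P$, but not on the sample. By right-continuity, the infimum is attained when it is finite.

### 2.1 Tolerance Parameter $m$

Our estimator sets a target for the empirical scatter and discards as little data as possible to meet it. For $1\le m\le T$, put
$$\tau=\sqrt{T/m},\qquad \ell=1+\log(T/m),\qquad\kappa=160.$$
Note that $\tau^2\ge\ell\ge1$. Consider
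$$\begin{aligned}\Delta(m)=\min_{w\in[0,1]^n}\ &\sum_i(1-w_i)\\ \text{s.t. }\ &\sum_{i<j}(w_i+w_j-1)_+\,(X_i-X_j)^{\otimes2}\preceq\kappa n^2\tau^2I.\end{aligned}\tag{2}$$
The point $w=0$ is feasible. Replacing each positive part by a slack variable makes (2) a semidefinite program. Let $w$ be the optimizer of least norm, and set $S(m)=\{i:w_i\ge3/4\}$.

Reweighting under a spectral constraint is standard in robust statistics (Steinhardt et al., 2018; Diakonikolas et al., 2020; Hopkins et al., 2020). What matters here is the target, which exceeds the population variance by a factor of order $\tau^2$. The next lemma shows that it can be met by discarding $O(m+t)$ points.

**Lemma 1 (Cost of the target).** *The function $\Delta$ is nondecreasing, and $n-|S(m)|\le4\Delta(m)$. If $S=S(m)$ has at least $n/2$ elements, then*
$$\sum_{i\in S}(X_i-\bar X_S)^{\otimes2}\preceq4\kappa n\tau^2I.\tag{3}$$
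*For each $t\ge1$, we have $\Delta(m)\le\kappa(m+t)$ with probability at least $1-e^{-t}$.*

Call a set $S\subseteq[n]$ *$(m,t)$-regular* if it satisfies (3) and $n-|S|\le12\kappa(m+t)$.

**Lemma 2 (Accuracy of regular sets).** *There are constants $c_0\le1/(96\kappa)$ and $C_1$ such that the following holds for $1\le m\le T$, $t\ge1$ and $m,t\le c_0n$.*

*(a) Fix a normalized seminorm and let $R=\sqrt n\,\mathbb E\|\bar X-\mu\|$. With probability at least $1-3e^{-t}$, every $(m,t)$-regular $S$ satisfies*
$$\sqrt n\,\|\bar X_S-\mu\|\le C_1\big(R+\sqrt m+\tau\sqrt t\big).$$

*(b) Fix a unit vector $v$. With probability at least $1-4e^{-t}$, every $(m,t)$-regular $S$ satisfies*
$$\sqrt n\,|\langle v,\bar X_S-\mu\rangle|\le C_1\Big(\sqrt m+\sqrt t+\min\big\{e^{t/2},\tau\sqrt{t/\ell}\big\}\Big).$$

### 2.2 The Estimator

A selection step in the style of Lepski (1990) preserves the Euclidean rate. Assume $n\ge1/c_0$. Let $\bar m=\min\{T,c_0n\}$ and $m_j=\min\{2^jm,\bar m\}$ for $j=0,\dots,J$, where $J$ is the first index with $m_J=\bar m$. Put $\theta_j=\bar X_{S(m_j)}$, using $\bar X$ if the set is empty. The estimator is
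$$\hat\theta^{(m)}=\theta_{\hat\jmath},\qquad \hat\jmath=\min\big\{j:\ |\theta_j-\theta_J|\le6C_1\sqrt{T/n}\big\}.\tag{4}$$

## 3. Guarantees in a Fixed Direction

### 3.1 Attainable Error Profiles

For $1\le m\le\min\{T,n\}$, define
$$\Phi_m(t)=\sqrt m+\sqrt t+\min\left\{e^{t/2},\ \sqrt{\frac{Tt}{m\,(1+\log(T/m))}},\ \sqrt T\right\}.$$

**Theorem 1 (Upper bound).** *For every $1\le m\le\min\{T,n\}$, the estimator $\hat\theta^{(m)}$ satisfies $q(t)\le C\Phi_m(t)$ for all $2\le t\le cn$. In the same range, $\sqrt n\,|\hat\theta^{(m)}-\mu|\le C(\sqrt T+\sqrt t)$ with probability at least $1-e^{-t}$.*

**Theorem 2 (Lower bound).** *For every estimator there is an $m\in[1,\min\{T,n\}]$ such that $q(t)\ge c\,\Phi_m(t)$ for all $t\ge2$. One can take $m\asymp\min\{q(2)^2,T,n\}$.*

Thus the error at constant confidence determines the best possible error at every other level. The reason is that an estimator with small typical error must keep rare large observations, since discarding them creates bias. Keeping them puts spikes in its error vector, and some fixed direction meets these spikes too often.

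**Remark 1.** Knowing the covariance does not help. Let $T=d$. To any $P\in\mathcal P$, add independent centered noise that has covariance $I-\Sigma$ and is nonzero with probability at most $\eta$. The law of the sample changes by at most $n\eta$ in total variation. Letting $\eta\to0$ shows that $q$ is unchanged if $\mathcal P$ is restricted to covariance exactly $I$.

### 3.2 Minimax Rates

Optimizing over $m$ gives the rate for an estimator that knows the confidence level.

**Corollary 1 (Fixed confidence).** *Let $2\le t\le cn$ and $\Lambda=Tt/\log(e+T/t)$. Then*
$$\inf_{\hat\theta}q(t)\asymp\sqrt t+\min\Big\{e^{t/2},\ \Lambda^{1/4}+\sqrt{\Lambda/n}\Big\}.$$

*Table 1. Order of $\sqrt n$ times the minimax directional error, for $n\ge T$ and $2\le t\le cn$.*

| Range of $t=\log(1/\delta)$ | Minimax order | Attained by |
|---|---|---|
| $t\le\frac12\log T$ | $\delta^{-1/2}$ | the sample mean |
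| $\frac12\log T\le t\le T$ | $\Lambda^{1/4}$ | $\hat\theta^{(m)}$ with $m=\sqrt\Lambda$ |
| $t\ge T$ | $\sqrt t$ | any optimal Euclidean estimator |

The theorems also determine how close the error vector can be to sub-Gaussian.

**Corollary 2 (Sub-Gaussian constant).** *Let $n\ge C\log(eT)$ and $\Lambda_1=T/\log(e+T)$. Then*
$$\inf_{\hat\theta}\ \sup_{2\le t\le cn}\frac{q(t)}{\sqrt t}\asymp\Lambda_1^{1/4}+\sqrt{\Lambda_1/n}.$$

**Remark 2.** No estimator is minimax at all confidence levels. Take $n\ge T$ with $T$ large. An estimator with $q(2)=O(1)$ has $q(\log T)\gtrsim\sqrt T$, whereas the minimax value at that level is of order $T^{1/4}$.

We close this section by comparing with the scalar case. There, a known variance is enough for one estimator to be sub-Gaussian at all levels $t\lesssim n$ (Devroye et al., 2016). Applying it to $\langle v,X_i\rangle$ answers each query $v$ with error $O(\sqrt{t/n})$. The polynomial loss in Corollaries 1 and 2 is therefore due entirely to requiring that the answers come from a single vector.

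## 4. Guarantees under an Unknown Norm

We now allow any seminorm as the loss and keep the benchmark in (1). For $A\ge1$, let $r_A(t)$ be the smallest $r\ge0$ such that
$$\Pr\Big(\|\hat\theta-\mu\|>A\,\mathbb E\|\bar X-\mu\|+\frac r{\sqrt n}\Big)\le e^{-t}$$
for every $P\in\mathcal P$ and every normalized seminorm. Define
$$\Psi_m(t)=\sqrt m+\sqrt t+\min\big\{\sqrt{Tt/m},\ \sqrt T\big\}.$$

**Theorem 3 (Unknown norm).** *There is an absolute constant $A_0$ such that the following holds for each $A\ge A_0$, with $c_A>0$ and $t_A$ depending only on $A$.*

*(a) For every $1\le m\le\min\{T,n\}$, the estimator $\hat\theta^{(m)}$ satisfies $r_A(t)\le C\Psi_m(t)$ for all $2\le t\le cn$.*

*(b) Every estimator satisfies $r_A(t)\ge c_A\Psi_m(t)$ for all $t\ge t_A$, with $m$ as in Theorem 2.*

*(c) For $t_A\le t\le cn$, up to factors depending only on $A$,*
$$\inf_{\hat\theta}r_A(t)\asymp\sqrt t+(Tt)^{1/4}+\sqrt{Tt/n}.$$

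The estimator in (a) never evaluates the norm, so its running time does not depend on the norm. The lower bound uses only seminorms of the form $(x^\top Qx)^{1/2}$. It therefore already applies to squared prediction error under an unknown test covariance $Q$. By (1), revealing $Q$ in advance would reduce the deviation term to $\sqrt t$.

## 5. Conclusions

We have determined the optimal accuracy of heavy-tailed mean estimation when the direction or norm of interest is hidden from the estimator. The cost is polynomial in the effective dimension, and it includes an unavoidable trade-off between typical error and tail error. Our results hold up to constant factors and assume known bounds on the operator norm and trace of the covariance. Sharp constants, and the corresponding rates under higher moment assumptions, remain open.

## A. Key Propositions

Write $z_i=(X_i-\mu)/\sqrt n$, so that $\sum_i\mathbb E\langle v,z_i\rangle^2\le1$ for $|v|\le1$. A normalized seminorm has the form $\|x\|=\sup_{v\in V}\langle v,x\rangle$ for a symmetric compact subset $V$ of the unit ball. The quantity $R=\mathbb E\|\sum_iz_i\|$ is at most $\sqrt T$.

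The first two propositions are standard.

**Proposition 1.** *Let $\varphi$ be 1-Lipschitz with $\varphi(0)=0$ and $|\varphi|\le s$. With probability at least $1-e^{-t}$,*
$$Z:=\sup_{v\in V}\Big|\sum_i\big(\varphi(\langle v,z_i\rangle)-\mathbb E\varphi(\langle v,z_i\rangle)\big)\Big|\le16R+\sqrt{2t}+3st.$$

*Proof.* Symmetrization, contraction and desymmetrization (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor 2, so $\mathbb EZ\le8R$. The centered summands are bounded by $b=2s$ and have total variance at most 1. Bousquet's (2002) inequality states that, with probability at least $1-e^{-t}$,
$$Z\le\mathbb EZ+\sqrt{2t(1+2b\,\mathbb EZ)}+bt/3.$$
The right side is at most $2\mathbb EZ+\sqrt{2t}+4bt/3$. ∎

**Proposition 2** (Catoni, 2012). *Every estimator has $q(t)\ge c\sqrt t$ for $t\ge2$.*

*Proof.* Consider $N(\pm r/\sqrt n,1)$ on the first coordinate axis. Any test between them based on $n$ samples errs under one of them with probability at least $\Pr(N(0,1)>r)$. Hence $q(t)$ is at least the upper $e^{-t}$-quantile of $N(0,1)$. ∎

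The next two propositions are the two steps of the lower bound. Say that $x\in\mathbb R^D$ *has $M$ spikes of size $u$* if $\sum_j\lfloor|x_j|/u\rfloor\ge M$. This holds whenever
$$\sum_{j\in O}|x_j|\ge2Mu\quad\text{for some set }O\text{ with }|O|\le M.\tag{5}$$
We identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^d$ and project the estimator onto them. Distributions on scaled basis vectors also serve as hard instances in Cherapanamjeri et al. (2022) and Chen and Cherapanamjeri (2023).

**Proposition 3 (Spikes are unavoidable).** *Given an estimator, let $M=\min\{n,\lceil128\,q(2)^2\rceil\}$. Let $D$ be an integer with $2M\le D\le T$, and put $u=\frac1{23}\sqrt{D/(Mn)}$. There is a prior on pairs $(P,U)$, with $P\in\mathcal P$ supported on $\mathbb R^D$ and $U$ an orthogonal $D\times D$ matrix, such that $x=U^\top(\hat\theta-\mu)$ has $M$ spikes of size $u$ with probability at least $1/4$.*

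*Proof.* **Case $M<n$.** Take $U=I$, $p=M/(8n)$, and $\sigma$ uniform on $\{\pm1\}^D$. Let $P$ put mass $1-p$ at $0$ and mass $p/D$ at each $\sqrt{D/p}\,\sigma_j\mathbf e_j$. Then $\mathbb EXX^\top=I_D$ and $\mu=\sqrt{p/D}\,\sigma$.

Let $O$ be the set of coordinates seen in the sample. We use three events.

- Since $\mathbb E|O|\le M/8$, we have $|O|\le M$ with probability at least $7/8$.
- Given the sample and $\hat\theta$, the signs outside $O$ are uniform. So $\sum_{j\notin O}\sigma_j\hat\theta_j\le0$ with conditional probability at least $1/2$.
- The definition of $q(2)$, applied to the direction $\sigma/\sqrt D$, gives $\langle\sigma,x\rangle\ge-q(2)\sqrt{D/n}\ge-\sqrt{pD}/4$ with probability at least $1-e^{-2}$.

All three hold with probability at least $7/16-e^{-2}>1/4$. In that case
$$\sum_{j\in O}\sigma_jx_j=\langle\sigma,x\rangle-\sum_{j\notin O}\sigma_j\hat\theta_j+(D-|O|)\sqrt{p/D}\ \ge\ \frac{\sqrt{pD}}4\ \ge\ 2Mu,$$
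which gives (5).

**Case $M=n$.** Let $U$ be Haar distributed, and let $a$ be independent and uniform on a large ball in $\mathbb R^D$. Let $P$ be uniform on the points $a+\sqrt D\,U\mathbf e_j$, $j\le D$. Its covariance is at most $I_D$, and $\mu=a+U\mathbf 1/\sqrt D$.

Condition on the sampled indices and on the estimator's internal randomness. Let $O$ be the set of sampled indices, with indicator vector $\mathbf 1_O$. Define
$$U'=U\Big(I-\frac{2\,\mathbf 1_O\mathbf 1_O^\top}{|O|}\Big),\qquad a'=a+\frac{2\sqrt D}{|O|}\,U\mathbf 1_O.$$
For $j\in O$ we have $a'+\sqrt D\,U'\mathbf e_j=a+\sqrt D\,U\mathbf e_j$. Both pairs therefore produce the same sample and the same $\hat\theta$. Since $U'\mathbf 1_O=-U\mathbf 1_O$,
$$\langle U\mathbf 1_O,\hat\theta-a\rangle+\langle U'\mathbf 1_O,\hat\theta-a'\rangle=2\sqrt D.$$
The matrix $U'$ is Haar distributed, and $a'-a$ is a function of $U$ of length at most $2\sqrt D$. As the ball grows, the total variation distance between the laws of $(a,U)$ and $(a',U')$ tends to zero. For a large enough ball, $\langle U\mathbf 1_O,\hat\theta-a\rangle\ge\sqrt D$ therefore has probability at least $1/4$. On this event,
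$$\sum_{j\in O}x_j\ge\sqrt D-|O|/\sqrt D\ge\sqrt D/2\ge2Mu,$$
and $|O|\le M$. This gives (5). ∎

The spikes may be spread over many coordinates or concentrated on a few. One family of random weights detects them in every case.

**Proposition 4 (A random probe).** *Let $1\le k\le M$ be integers, $0<\varepsilon\le1/2$ and $\rho=\varepsilon k/M$. Let $\xi_j=\min\{1,\rho/\omega_j\}$, where $\omega_1,\dots,\omega_D$ are independent and uniform on $(0,1)$. Suppose a fixed $x$ has $M$ spikes of size $u$. With probability at least $\frac12(\varepsilon/2)^k$, there is a set $K$ with*
$$|K|\le k,\qquad\sum_{j\in K}\xi_j|x_j|\ge ku,\qquad|\xi|^2\le k+4\rho D.$$

*Proof.* Choose integers $0\le n_j\le|x_j|/u$ with $\sum_jn_j=M$. Let $N_j$ be the largest integer $h\ge0$ with $\Pr(\mathrm{Bin}(n_j,\rho)\ge h)\ge\omega_j$. The $N_j$ are independent with laws $\mathrm{Bin}(n_j,\rho)$.

If $N_j=h\ge1$, then $h\le n_j$, and Markov's inequality gives $\omega_j\le n_j\rho/h$. Hence $n_j\xi_j\ge N_j$, and so $\xi_j|x_j|\ge uN_j$ for every $j$. Since $1-\rho\ge4^{-\rho}$ for $\rho\le1/2$,
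$$\Pr\Big(\sum_jN_j=k\Big)\ge(M/k)^k\rho^k\,4^{-\rho M}\ge(\varepsilon/2)^k.$$

Condition on values $(N_j)$ with sum $k$, and take $K=\{j:N_j\ge1\}$. The first two claims follow. For $j\notin K$, the conditioning restricts $\omega_j$ to an upper subinterval of $(0,1)$. The conditional mean of $\xi_j^2$ is then at most $\mathbb E\xi_j^2\le2\rho$. By Markov's inequality, $\sum_{j\notin K}\xi_j^2\le4\rho D$ with conditional probability at least $1/2$. Finally, $\sum_{j\in K}\xi_j^2\le k$. ∎

## B. Proof of Lemmas and Theorems

### B.1 Proof of Lemma 1

The feasible set of (2) shrinks as $m$ grows, so $\Delta$ is nondecreasing. Each index outside $S=S(m)$ contributes more than $1/4$ to the objective. For $i,j\in S$ we have $w_i+w_j-1\ge1/2$, and therefore
$$|S|\sum_{i\in S}(X_i-\bar X_S)^{\otimes2}=\sum_{i<j,\ i,j\in S}(X_i-X_j)^{\otimes2}\preceq2\kappa n^2\tau^2I.$$
This proves (3).

The bound on $\Delta(m)$ uses Gaussian rounding and the minimax theorem, as in Depersin and Lecué (2022a), Diakonikolas et al. (2020) and Hopkins et al. (2020). Put $s=\tau/\sqrt{m+t}$. Apply Proposition 1 on the unit ball to $\varphi(y)=\min\{y^2,s^2\}/(2s)$, which is bounded by $s/2$. With probability at least $1-e^{-t}$,
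$$F:=\sup_{|v|\le1}\sum_i\min\{\langle v,z_i\rangle^2,s^2\}\le1+32s\sqrt T+2s\sqrt{2t}+3s^2t\le39\tau^2.$$

Work on this event. Let $H\succeq0$ have trace 1, and let $g\sim N(0,H)$. A standard normal $\gamma$ has $\mathbb E\min\{\gamma^2,1\}>1/2$, so
$$\sum_i\min\{z_i^\top Hz_i,s^2\}\le2\,\mathbb E_g\sum_i\min\{\langle g,z_i\rangle^2,s^2\}\le2\,\mathbb E_g(1+|g|^2)\,F\le\kappa\tau^2.$$
The weights $w_i=\mathbf 1\{z_i^\top Hz_i\le s^2\}$ thus satisfy $\sum_iw_iz_i^\top Hz_i\le\kappa\tau^2$. They also lie in
$$W=\Big\{w\in[0,1]^n:\sum_i(1-w_i)\le\kappa(m+t)\Big\},$$
because $\kappa\tau^2/s^2=\kappa(m+t)$. By the minimax theorem, a single $w\in W$ satisfies $\sum_iw_iz_i^{\otimes2}\preceq\kappa\tau^2I$.

This $w$ is feasible for (2). Indeed, $(w_i+w_j-1)_+\le w_iw_j$, and
$$\sum_{i<j}w_iw_j(X_i-X_j)^{\otimes2}\preceq n\Big(\sum_jw_j\Big)\sum_iw_iz_i^{\otimes2}\preceq\kappa n^2\tau^2I.\qquad∎$$

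### B.2 Proof of Lemma 2

Let $S$ be regular and $N=n-|S|$. Then $N\le12\kappa(m+t)\le n/4$. For $|v|\le1$, put $y_i=\langle v,z_i\rangle$ and let $\bar y$ be their average over $S$. We have $\sqrt n\langle v,\bar X_S-\mu\rangle=n\bar y$, and (3) gives $\sum_{i\in S}(y_i-\bar y)^2\le4\kappa\tau^2$.

Let $s=1/\sqrt{m+t}$, and let $s_0\ge s$ be a threshold to be chosen. Define
$$f(y)=\max\{-s,\min\{y,s\}\},\qquad h(y)=(\min\{|y|,s_0\}-s)_+,\qquad B=\{i:|y_i|>s_0\}.$$
Since $\sum_{i\in S}(y_i-\bar y)=0$,
$$|S\setminus B|\,\bar y=\sum_{i\in S\setminus B}y_i+\sum_{i\in S\cap B}(y_i-\bar y).$$
Outside $B$ we have $|y_i-f(y_i)|=h(y_i)$. If $|B|\le n/4$, Cauchy–Schwarz on the last sum gives
$$\frac n2|\bar y|\le\Big|\sum_{i=1}^nf(y_i)\Big|+\sum_{i=1}^nh(y_i)+s(N+|B|)+2\tau\sqrt{\kappa|B|}.\tag{6}$$

The $y_i$ are centered and $(|y|-s)_+\le y^2/(4s)$. Hence $|\sum_i\mathbb Ef(y_i)|$ and $\sum_i\mathbb Eh(y_i)$ are at most $1/(4s)$. By Proposition 1, with probability at least $1-2e^{-t}$, all $v\in V$ satisfy
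$$\Big|\sum_if(y_i)\Big|\lesssim R+\sqrt{m+t},\qquad\sum_ih(y_i)\lesssim R+\sqrt{m+t}+s_0t.\tag{7}$$
Neither this event nor those below depend on $S$.

**Part (a).** Take $s_0=\tau/\sqrt t$ and $\varphi(y)=(\min\{|y|,s_0\}-s_0/2)_+$. Then $|B|\le(2/s_0)\sum_i\varphi(y_i)$ and $\sum_i\mathbb E\varphi(y_i)\le1/(2s_0)$. By Proposition 1, with probability at least $1-e^{-t}$, all $v\in V$ satisfy
$$|B|\lesssim\frac1{s_0^2}+\frac{R+\sqrt t}{s_0}+t\lesssim t+\frac{R\sqrt t}{\tau}.$$
Since $R\le\sqrt T=\tau\sqrt m$, this gives $|B|\lesssim m+t$, so $|B|\le n/4$ when $c_0$ is small enough. It also gives $\tau\sqrt{|B|}\lesssim\tau\sqrt t+R$. Substitute these bounds and (7) into (6), and take the supremum over $v\in V$.

**Part (b).** Take $V=\{v,-v\}$, so that $R\le1$. Take $s_0=\tau/\sqrt{t\ell}$, which is at least $s$ because $\tau^2\ge\ell$. The count $|B|$ is binomial with mean at most $s_0^{-2}=t\ell e^{1-\ell}$. With $k=16t/\ell$, Chernoff's bound gives
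$$\Pr(|B|\ge k)\le\big(e^2\ell^2e^{-\ell}/16\big)^k\le e^{-k\ell/2}\le e^{-t},$$
where we used $\ell^2e^{-\ell/2}\le16/e^2$. Also $k\le n/4$. Thus (6) and (7) yield $n|\bar y|\lesssim\sqrt{m+t}+\tau\sqrt{t/\ell}$.

For the other term of the minimum, use
$$\frac n2|\bar y|\le\Big|\sum_{i\in S}y_i\Big|\le\Big|\sum_{i=1}^nf(y_i)\Big|+sN+\sum_{i=1}^n(|y_i|-s)_+.$$
The last sum has mean at most $1/(4s)$ and variance at most 1. By Chebyshev's inequality, it is at most $1/(4s)+e^{t/2}$ with probability at least $1-e^{-t}$. Together with (7), this gives $n|\bar y|\lesssim\sqrt{m+t}+e^{t/2}$. ∎

### B.3 Proof of Theorem 1 and Theorem 3(a)

Changing $m$ by a constant factor changes $\Phi_m$ and $\Psi_m$ by at most a constant factor. Since $\bar m\ge c_0\min\{T,n\}$, we may assume $m\le\bar m$. Fix $1\le t\le c_0n$.

For each fixed $j$, apply Lemma 1 and Lemma 2(a) with the Euclidean norm. With probability at least $1-4e^{-t}$,
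$$\Delta(m_j)\le\kappa(m_j+t),\qquad\sqrt n\,|\theta_j-\mu|\le C_1\big(2\sqrt T+\sqrt{Tt/m_j}\big).\tag{8}$$
For $j=J$ we have $Tt/m_J\le\max\{t,T\}$. By (4),
$$\sqrt n\,|\hat\theta^{(m)}-\mu|\le9C_1(\sqrt T+\sqrt t).\tag{9}$$
This also bounds the error in every direction and every normalized seminorm, and it suffices when $t>T$.

Suppose $t\le T$, so that $t\le\bar m$. Let $j^*$ be the first index with $m_{j^*}\ge t$. Then $m_{j^*}\le m+2t$. By (8) for $j^*$ and $J$, both $\theta_{j^*}$ and $\theta_J$ are within $3C_1\sqrt{T/n}$ of $\mu$. Hence $\hat\jmath\le j^*$, and
$$\Delta(m_{\hat\jmath})\le\Delta(m_{j^*})\le3\kappa(m+t).$$
Since $m_{\hat\jmath}\ge m$, Lemma 1 shows that $S(m_{\hat\jmath})$ is $(m,t)$-regular. Lemma 2(b) and (9) give the directional bound. Lemma 2(a) and (9) give the seminorm bound, with $A_0=\max\{1,C_1\}$.

Each conclusion fails with probability at most $12e^{-t}$. Replace $t$ by $t+3$, which changes the profiles by a constant factor. This is allowed for $2\le t\le c_0n/3$. ∎

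### B.4 Proof of Theorem 2

Take $M$ as in Proposition 3 and $m=\min\{M,T\}$. Proposition 2 and the monotonicity of $q$ give
$$q(t)\gtrsim\sqrt m+\sqrt t.\tag{10}$$
It remains to show that $q(t)^2\gtrsim\min\{e^t,\tau^2t/\ell,T\}$. This follows from (10) if $t<6$ or $\tau^2<4$. Assume otherwise, so that $m=M$ and $T\ge4M$.

We claim that for integers $1\le k\le M$ and $2M\le D\le T$,
$$16\,(4D/M)^k<e^t\quad\Longrightarrow\quad q(t)\ge\frac1{23}\sqrt{\frac{kD}{5M}}.\tag{11}$$
Draw $(P,U)$ from Proposition 3. Independently, draw $\xi$ from Proposition 4 with $\varepsilon=M/D$, so that $\rho D=k$, and draw uniform signs $\eta_j$. Set $v=U(\eta_j\xi_j)_{j\le D}/|\xi|$.

Suppose the events of both propositions hold, so that $|\xi|^2\le5k$. With conditional probability at least $2^{-k-1}$, the signs satisfy $\eta_jx_j=|x_j|$ on $K$ and $\sum_{j\notin K}\eta_j\xi_jx_j\ge0$. Then $\langle v,\hat\theta-\mu\rangle\ge u\sqrt{k/5}$. The overall probability is at least
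$$\frac14\cdot\frac12\Big(\frac M{2D}\Big)^k2^{-k-1}=\frac1{16}\Big(\frac M{4D}\Big)^k>e^{-t}.$$
Given $(P,v)$, the sample is i.i.d. from $P$. So the same probability bound holds for some deterministic pair $(P,v)$, which proves (11).

If $t\ge4\ell$, take $D=\lfloor T\rfloor$ and $k=\min\{M,\lfloor t/(4\ell)\rfloor\}$. Then $4D/M\le e^{2\ell}$, so $16(4D/M)^k\le16e^{t/2}<e^t$. By (11), $q(t)^2\gtrsim\min\{T,\tau^2t/\ell\}$.

If $t<4\ell$, take $k=1$ and $D=\lfloor\min\{T,Me^t/65\}\rfloor$, which is at least $4M$. By (11), $q(t)^2\gtrsim\min\{\tau^2,e^t\}\gtrsim\min\{\tau^2t/\ell,e^t\}$. ∎

### B.5 Proof of Theorem 3(b) and (c)

**Part (b).** The seminorms $|\langle v,\cdot\rangle|$ show that $q(t)\le A+r_A(t)$. For $t_A$ large enough, Proposition 2 gives $q(t)\ge2A$. Hence, by (10),
$$r_A(t)\ge q(t)/2\gtrsim\sqrt m+\sqrt t.$$
Put $\varepsilon=(100A)^{-2}$. If $\tau^2<2/\varepsilon$, this already proves the claim.

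Otherwise $m=M$, and $D=\lfloor T\rfloor$ satisfies $D\ge M/\varepsilon$. Take $t_A\ge2\log(2/\varepsilon)$ and
$$k=\min\Big\{M,\Big\lfloor\frac t{2\log(2/\varepsilon)}\Big\rfloor\Big\}.$$
Draw $(P,U)$ and $\xi$ independently from Propositions 3 and 4. Consider the normalized seminorm $\|y\|=|\operatorname{diag}(\xi)U^\top y|$, acting on the first $D$ coordinates. Since $\Sigma\preceq I$, we have $\sqrt n\,\mathbb E\|\bar X-\mu\|\le|\xi|$, where the expectation is over the sample only.

The events of both propositions hold with probability at least $\frac18(\varepsilon/2)^k\ge\frac18e^{-t/2}>e^{-t}$. On them, Cauchy–Schwarz over $K$ gives $\|\hat\theta-\mu\|\ge u\sqrt k$, while $|\xi|^2\le5\varepsilon kD/M$. Therefore
$$\sqrt n\,\big(\|\hat\theta-\mu\|-A\,\mathbb E\|\bar X-\mu\|\big)\ge\Big(\frac1{23}-\frac{\sqrt5}{100}\Big)\sqrt{\frac{kD}M}\ge c_A\min\{\tau\sqrt t,\sqrt T\}.$$
As before, some deterministic choice of $P$ and the seminorm satisfies the same probability bound. This proves (b).

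**Part (c).** By (a) and (b), it suffices to minimize $\Psi_m(t)$ over $m$. If $t\ge T$, both sides of the claim are of order $\sqrt t$. If $t<T$, the minimum of $\sqrt m+\sqrt{Tt/m}$ is attained at $m=\min\{\sqrt{Tt},n\}$. Its value is of order $(Tt)^{1/4}+\sqrt{Tt/n}$, which is at most $2\sqrt T$, so the cap at $\sqrt T$ does not change the order. ∎

### B.6 Proof of Corollaries 1 and 2

**Corollary 1.** By Theorems 1 and 2, $\inf_{\hat\theta}q(t)\asymp\min_m\Phi_m(t)$. If $t\ge T$, both sides of the claim are of order $\sqrt t$. Let $t<T$, and put
$$G(m)=\sqrt m+\tau\sqrt{t/\ell},\qquad G^*=\Lambda^{1/4}+\sqrt{\Lambda/n}.$$
Then
$$\min_m\Phi_m(t)\asymp\sqrt t+\min\Big\{e^{t/2},\ \sqrt T,\ \min_mG(m)\Big\}.$$

For $m=\min\{\sqrt\Lambda,n\}$ we have $1\le m\le\sqrt{Tt}$. Hence $\ell\gtrsim\log(e+T/t)$ and $G(m)\lesssim G^*$.

Conversely, if $t\le m\le\min\{T,n\}$, then $\ell\le2\log(e+T/t)$, so $G(m)\gtrsim\sqrt m+\sqrt{\Lambda/m}\gtrsim G^*$. If $m<t$, then $\sqrt t+G(m)\ge G(t)\gtrsim G^*$, because $\tau^2/\ell$ is nonincreasing in $m$. Finally, $G^*\le2\sqrt T$, so the term $\sqrt T$ can be dropped.

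**Corollary 2.** For every $t\ge2$ we have $\Phi_m(t)/\sqrt t\lesssim\sqrt m+\tau/\sqrt\ell$. The choices $t=2$ and $t=\ell+1$ both lie in $[2,cn]$, and they give the two terms of the reverse bound. By Theorems 1 and 2, the optimal constant is therefore of order $\min_m(\sqrt m+\tau/\sqrt\ell)$.

Since $\ell\le2\log(e+T)$ and $m\le n$, this minimum is at least a constant times $\Lambda_1^{1/4}+\sqrt{\Lambda_1/n}$. The choice $m=\max\{1,\min\{\sqrt{\Lambda_1},n\}\}$ has $m\le\sqrt T$, hence $\ell\gtrsim\log(e+T)$, and attains this order. ∎
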